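# Weighing Categories: Coarse Decision Making with Data-Driven Shortlists

Claude

*Autonomous unpublished manuscript*

## Abstract

Al-Najjar and Pai (2009) show that a decision maker who judges rules by their sample averages must use few categories. We determine which categorizations are usable under any method of inference. The setting is a finite decision problem with $t$ i.i.d. observations. An arbitrary but known procedure inspects the sample and proposes $J$ category-based rules, which must be evaluated, or chosen among, on the same sample. Give a category of $L$ observables the weight $\min\{1,L\ln^2(2J)/t\}$. For fixed nontrivial payoffs, the worst-case evaluation error vanishes as $t$ grows if and only if the total weight is $o(t)$. For $J\ge2$, the same condition characterizes vanishing loss from choosing within the list. Category sizes may be unequal, and they and $J$ may vary freely with $t$. We also treat arbitrary sets of rules. If every observable has enough variants that the rules ignore, sample averages are optimal up to a universal factor, even for evaluating one proposal.

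## Contents

1. Introduction
2. The Model
3. Many Rules, Few Proposals
4. Categorization and Irrelevant Detail
5. Knowledge, Computation, and Rates

A. A Technical Primer

B. Proofs of the Theorems

&nbsp;

"*Ponderantur, non numerantur.*" (They are weighed, not counted: a legal maxim about witnesses.)

## 1 Introduction

Scarce evidence is one reason to treat different situations alike. An investor who distinguishes too many kinds of assets will find patterns in past returns that do not recur. Theorem 1 of Al-Najjar and Pai (2009) makes this precise: if sample averages are to be reliable for all rules based on a categorization, the number of categories is bounded in terms of the sample size.

That criterion fixes the method of inference, and it demands accuracy for every rule at once. Yet a firm may have to assess only a few proposals, and it can discount their past performance if it knows how they were produced. We therefore study a process with two stages:

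1. *Proposal stage*: a procedure examines the whole sample and lists $J$ rules.
2. *Assessment stage*: the decision maker, knowing the procedure, evaluates the listed rules or picks one. She has no new data, but may use any method.

We ask three questions:

- Which categorizations allow reliable assessment, whatever the procedure?
- How does the answer depend on the length of the list?
- When is there nothing to gain over sample averages?

Theorem 1 answers the first two. The number of categories is no longer the relevant quantity. A category with at least $t/\ln^2(2J)$ observables counts as one, and a smaller category counts in proportion to its size. For fixed nontrivial payoffs, errors can be made to vanish exactly when this weighted count is $o(t)$.

This extends both halves of Al-Najjar and Pai's theorem. When categories are large, their linear bound binds on every method of inference, even for a choice between two proposals. When categories are small and lists are short, a better method can handle many more than $t$ categories.

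Theorem 2 addresses the third question for any set of rules. If observables carry enough detail that the rules ignore, no method improves on the worst-case error of sample averages by more than a universal factor.

For the original criterion, with two outcomes and zero-one payoffs, the error with $K\le t$ categories is known to be of order $\sqrt{K/t}$; see Devroye, Györfi, and Lugosi (1996) for background. In that setting Kontorovich and Pinelis (2019) find the exact minimax loss from choosing among all rules, asymptotically $0.16997\ldots\sqrt{K/t}$. Category sizes play no role in these results.

Closest to our criterion are Gastpar, Nachum, Shafer, and Weinberger (2023, 2024), who ask when the performance of a known algorithm's single output can be estimated from its training sample. Feldman, Kale, Raman, Talwar, and Tewari (2026) study that question as one of estimating the probability of a data-dependent event. Gastpar et al. (2024) show that estimation can fail for classes of VC dimension $d$ when $t\le\sqrt d/10$. For categories, this requires $K\ge100t^2$. With large categories our lower bound applies already at $K=t$. To our knowledge, the characterization by category sizes and list length is new.

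The proofs borrow several ideas. Codes that leave a few hypotheses equally plausible are used by Elder (2016) and Gastpar et al. (2024). We add a mask, in the spirit of secret sharing (Shamir (1979)), that makes repeat visits to a category as informative as first visits. The upper bound uses the sample amplification idea of Axelrod, Garg, Sharan, and Valiant (2020), who hide duplicated observations in a sample. It also uses entropy differences to control posterior uncertainty, as Montanari (2008) and Raghavendra and Tan (2012) do.

## 2 The Model

We adopt the setting of Section 4 of Al-Najjar and Pai (2009), a paper later published in revised form (2014). There are finite sets of observables $X$, outcomes $Y$, and actions $A$, and a payoff $u:Y\times A\to[0,1]$. A rule is a map $f:X\to A$. Under a distribution $P$ on $X\times Y$, its performance is $E_Pf=E_Pu(y,f(x))$. Let

$$\delta=\max_{y,a,a'}\,[u(y,a)-u(y,a')].$$

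Payoffs are *nontrivial* if $\delta>0$.

The decision maker sees a sample $s^t$ of $t$ independent draws from an unknown $P$, with empirical distribution $\nu(s^t)$. A *frame* is a nonempty set of rules $\mathcal F$. Its empirical discrepancy is

$$\Delta_t(\mathcal F)=\sup_P\ \mathbb E\max_{f\in\mathcal F}\big|E_{\nu(s^t)}f-E_Pf\big|.$$

A *categorization* is an onto map $\kappa:X\to\{1,\dots,K\}$, with categories $X_k=\kappa^{-1}(k)$. The frame $\mathcal F_\kappa$ consists of all rules that are constant on each category.

Al-Najjar and Pai's Theorem 1 says that small $\Delta_t(\mathcal F_\kappa)$ limits $K$, and that any given $K$ is usable with enough data. At accuracy $\epsilon$, their proof gives a limit of order $1+\epsilon t$.

## 3 Many Rules, Few Proposals

**Definition 1** *A shortlist procedure of length $J$ assigns to each sample $s^t$ rules $f_1,\dots,f_J\in\mathcal F$, with repetitions allowed. An evaluator assigns to each sample numbers $v_1,\dots,v_J$. A chooser assigns to each sample an index $\hat\jmath$, possibly at random.*

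We measure over-fitting by the *evaluation error* and the *choice loss*:

$$\Gamma_t(\mathcal F,J)=\sup_{\text{procedure}}\ \inf_{\text{evaluator}}\ \sup_P\ \mathbb E\max_{j\le J}|v_j-E_Pf_j|,$$

$$R_t(\mathcal F,J)=\sup_{\text{procedure}}\ \inf_{\text{chooser}}\ \sup_P\ \mathbb E\Big[\max_{j\le J}E_Pf_j-E_Pf_{\hat\jmath}\Big].$$

The order of the operations says that the decision maker knows the procedure but not $P$. She can always report sample averages, and she can always choose the rule with the highest estimate. Hence

$$R_t(\mathcal F,J)\le2\Gamma_t(\mathcal F,J)\le2\Delta_t(\mathcal F).\tag{1}$$

Small $R_t$ or $\Gamma_t$ is therefore a weaker requirement than small $\Delta_t$.

## 4 Categorization and Irrelevant Detail

Throughout, $\ell=\ln(2J)$.

### 4.1 The Weight of a Categorization

**Definition 2** *The weight of $\kappa$, at sample size $t$ and list length $J$, is*

$$K^*=\sum_{k=1}^K\min\left\{1,\ \frac{|X_k|\,\ell^2}{t}\right\}.$$

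**Theorem 1** *There are universal constants $c,C>0$ such that, for every decision problem, every categorization $\kappa$, and all $t,J\ge1$,*

$$R_t(\mathcal F_\kappa,J)\le2\Gamma_t(\mathcal F_\kappa,J)\le C\left(\frac{|Y|K^*}{t}\right)^{1/12}.\tag{2}$$

*If $\min\{t,K^*\}\ge C$, then also*

$$\Gamma_t(\mathcal F_\kappa,J)\ge c\,\delta\min\{1,K^*/t\},\tag{3}$$

*and, when $J\ge2$, the same lower bound holds for $R_t(\mathcal F_\kappa,J)$.*

**Corollary 1** *Fix $Y$, $A$, and nontrivial payoffs.*

1. *Let $t\to\infty$, with $X$, $\kappa$, and $J$ depending on $t$ in any way. Then $\Gamma_t(\mathcal F_\kappa,J)\to0$ if and only if $K^*/t\to0$.*
2. *Fix $0<\epsilon\le c\delta$, and consider categorizations with $L$ observables in each category. For large $t$, the greatest $K$ with $\Gamma_t(\mathcal F_\kappa,J)<\epsilon$ is of order*
$$t+\frac{t^2}{L\ln^2(2J)},$$
*with constants independent of $t$, $L$, and $J$.*

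*Both statements hold for $R_t$ when $J\ge2$.*

Part 1 is immediate from (2) and (3). For part 2, substitute $K^*=K\min\{1,L\ell^2/t\}$. The error is below $\epsilon$ when $K^*/t$ is below a suitable positive constant, and is at least $c\delta$ when $K^*\ge t\ge C$.

To recover Al-Najjar and Pai's bound, take $J$ so large that $K^*=K$. For $t\ge C$ and $\epsilon\le c\delta$, (1) and (3) show that $\Delta_t(\mathcal F_\kappa)<\epsilon$ implies $K\le C+\epsilon t/(c\delta)$.

The intuition is as follows. About $\ell$ fresh observations would suffice to evaluate $J$ rules. Assessment is therefore hard only if so few additional observations could change a well-informed forecast substantially. When there are $M$ possible observations, chance repetitions blur the informational content of the sample by about $t/\sqrt M$ draws. This rules out so abrupt a change if $M\ell^2\ll t^2$. Large categories contain enough distinct observables to avoid the repetitions, and so each must be paid for in full.

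### 4.2 General Frames

Call two observables *equivalent* under $\mathcal F$ if every rule in $\mathcal F$ takes the same action at both.

**Theorem 2** *There is a universal $c>0$ with the following property. If every equivalence class of a frame $\mathcal F$ contains at least $8t\lceil t/\ell^2\rceil$ observables, then*

$$c\,\Delta_t(\mathcal F)\le\Gamma_t(\mathcal F,J)\le\Delta_t(\mathcal F).$$

The constant depends on neither the frame nor the payoffs. With this much irrelevant detail, any lower bound for sample averages, such as the rate $\sqrt{K/t}$ cited above, holds up to a constant for all evaluators. This is so even when $J=1$.

### 4.3 Discussion

*Coarse records and coarse actions:* The discrepancy $\Delta_t(\mathcal F_\kappa)$ does not depend on the sizes of the categories, but $K^*$ does. Detail that no rule uses can still be used in deciding which rules to propose. Erasing it before the proposal stage can turn an unusable categorization into a usable one.

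*When refinement is free:* Splitting a category never lowers $K^*$. Splitting one with at most $t/\ell^2$ observables leaves $K^*$ unchanged, so it does not affect whether errors vanish.

*The price of a longer list:* Take about $t^{3/2}$ categories, each of size about $t^{1/4}$, and nontrivial payoffs. Then $\Delta_t$ stays bounded away from zero. Nevertheless the evaluation error vanishes if, and only if, $\ln J=o(t^{1/8})$.

## 5 Knowledge, Computation, and Rates

The guarantee in (2) concerns the listed rules. It does not say that the list contains a rule close to the best in $\mathcal F_\kappa$. The lower bounds concern the worst procedure. A decision maker who controls the proposal stage could instead withhold data from it.

The evaluator behind (2) depends on the procedure and comes from a minimax argument. We do not claim that it is easy to compute. Independence of the observations is used throughout.

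Finally, the exponents in (2) and (3) differ. Theorem 1 identifies the order of the usable weight at each fixed small accuracy, but not its optimal dependence on that accuracy.

## A A Technical Primer

We write $\mathrm{KL}$, $\chi^2$, and $\mathrm{TV}$ for relative entropy, chi-square divergence, and total variation distance. Logarithms are natural. A *sign* is a uniform random element of $\{-1,1\}$. For F1–F4, see Boucheron, Lugosi, and Massart (2013).

**F1.** $2\,\mathrm{TV}^2\le\mathrm{KL}\le\ln(1+\chi^2)\le\chi^2$.

**F2** (Donsker–Varadhan). $E_\mu\phi\le\mathrm{KL}(\mu\|\mu')+\ln E_{\mu'}e^\phi$.

**F3.** Say that $\xi$ has *variance proxy* $v$ if $\mathbb Ee^{s\xi}\le e^{s^2v/2}$ for all real $s$. Any $N$ such variables satisfy $\mathbb E\max_j|\xi_j|\le\sqrt{2v\ln(2N)}$. A centered function of independent variables, which changes by at most $c_i$ when the $i$th variable changes, has variance proxy $\sum_ic_i^2/4$.

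**F4** (Efron–Stein). If $\xi$ is a function of independent variables, and $\xi_i$ is a function of all but the $i$th, then $\operatorname{Var}\xi\le\sum_i\mathbb E(\xi-\xi_i)^2$.

**F5.** If $B$ is binomial with parameters $n$ and $\theta>0$, direct summation gives

$$\mathbb E\frac1{B+1}\le\frac1{(n+1)\theta},\qquad\mathbb E\frac{n-B}{B+1}\le\frac{1-\theta}\theta.$$

If $n\theta$ is an integer, it is a median of $B$ (Kaas and Buhrman (1980)).

**F6** (Szarek (1976)). A sum of $g$ independent signs has expected absolute value at least $\sqrt{g/2}$.

**F7** (Fan (1953)). If $\phi(v,P)$ is convex and continuous in $v$ on a compact convex set, then $\min_v\sup_P\phi=\sup_\Pi\min_v\int\phi\,d\Pi$, where $\Pi$ ranges over finitely supported priors on $P$.

## B Proofs of the Theorems

Below, $c$ and $C$ are positive universal constants that may change from line to line. The first three lemmas serve the upper bound, and the fourth serves both lower bounds.

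**Lemma B.1** *Let $p$ be strictly positive. Pool $b$ draws from $p$ with $m$ draws from $\mu$, all independent, and forget their order. The resulting law has relative entropy at most $m^2\chi^2(\mu\|p)/b$ with respect to the law obtained when $\mu=p$.*

**Proof of Lemma B.1:** Form $m$ groups, each with one draw from $\mu$ and at least $\lfloor b/m\rfloor$ draws from $p$, and shuffle each group. A group of size $s\ge b/m$ has density $s^{-1}\sum_i\mu(z_i)/p(z_i)$ with respect to $p^s$. Its chi-square divergence is therefore $\chi^2(\mu\|p)/s$. Apply F1 and add over the groups. Forgetting the order cannot increase relative entropy. ■

In the next two lemmas, $p$ is drawn from a finitely supported prior on strictly positive distributions on a finite set $\mathcal Z$. Given $p$, the observations $Z_1,Z_2,\dots$ are i.i.d. from $p$. Put

$$\bar p_n=\mathbb E[p\mid Z_1,\dots,Z_n],\qquad H_n=H(Z_{n+1}\mid Z_1,\dots,Z_n).$$

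The conditional entropies $H_n$ are nonincreasing, and $\mathbb E\,\mathrm{KL}(\bar p_{t+k}\|\bar p_t)=H_t-H_{t+k}$.

**Lemma B.2** *Let $M\ge\max\{|\mathcal Z|,t\}$ and let $k\ge1$ be an integer. If $\eta=k\sqrt M/t\le1/4$, then*

$$H_t-H_{t+k}\le C(\eta^{2/3}+1/k).$$

**Proof of Lemma B.2:** The hypotheses give $k\le\sqrt t/4$, $t\ge16$, and $M\le t^2/16$. Set

$$m=2k,\qquad n=\lfloor t/4\rfloor\ge t/8,\qquad\beta=\eta^{2/3}<1/2.$$

Split the first $t-k$ observations as $S=(S_1,S_2,S_3)$, with $|S_1|=|S_2|=n$ and $|S_3|\ge n$.

*Step 1: Two auxiliary distributions.* Let $\tau$ be the least number with $p\{z:p_z\le\tau\}\ge\beta$, and let $r$ be $p$ conditioned on this set. Since $r\le p/\beta$,

$$\chi^2(r\|p)\le1/\beta,\qquad\mathrm{KL}(r\|p)\le\ln(1/\beta).\tag{4}$$

Let $T=\{z:p_z\ge\tau\}$, so that $\gamma=p(T^c)<\beta$. Define

$$\Lambda=\max\{1,\ M\min(\tau,1/n)\}.$$

Because $|T|\le\min\{M,1/\tau\}$ and $n\le M$, we have $M/\Lambda\ge\max\{|T|,n\}$.

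Let $\hat p$ be the empirical distribution of $S_1$, and let $h$ be the number of observations of $S_1$ in $T$. Put $q=\hat p(\cdot\mid T)$ if $h\ge1$, and $q=\hat p$ otherwise. When $h\ge1$,

$$\mathrm{KL}(q\|\hat p)=\ln(n/h)\le2(n-h)/(h+1),$$

and when $h=0$ this divergence is zero. By F5,

$$\mathbb E\,\mathrm{KL}(q\|\hat p)\le4\beta.\tag{5}$$

The empirical frequency of $z$ in $h$ draws from $\mu$ has second moment at most $\mu_z^2+\mu_z/h$. So, given $p$ and $h\ge1$, the mean of $\sum_zq_z^2/p_z$ is at most $(1+|T|/h)/(1-\gamma)$. The event $h=0$ has probability $\gamma^n$, and on it the mean is at most $(1+M/n)/\gamma$. F5 gives $\mathbb E[h^{-1};h\ge1\mid p]\le4/n$. Since $M\le4n^2$,

$$\mathbb E[\chi^2(q\|p)\mid p]\le2+\frac{8|T|}n+2^{1-n}(1+4n)\le\frac{CM}{t\Lambda}.\tag{6}$$

Let $N_z$ count the occurrences of $z$ in $S_2$, and put $\tilde p_z=(N_z+1)/(n+|\mathcal Z|)$. By F5,

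$$\mathbb E[p_z/\tilde p_z\mid p]\le2M\min\{p_z,1/n\}.$$

This is at most $2\Lambda$ on the support of $r$. For $\lambda\in\{p,q,r\}$, define

$$b_\lambda=\mathrm{KL}(\lambda\|a_\lambda)+\mathrm{KL}(\lambda\|p),\qquad\text{where }a_q=\hat p,\quad a_p=a_r=\tilde p.$$

Each $a_\lambda$ is a function of $S$ alone. Jensen's inequality, F1, and (4)–(6) give $\mathbb Eb_p\le\ln(2M/n)$ and $\mathbb Eb_q\le4\beta+\ln(1+CM/t)$, as well as the second of the bounds

$$\mathbb Eb_p+\mathbb Eb_q\le C\sqrt{M/t},\qquad\mathbb E[b_r\mid p]\le\ln(2\Lambda/\beta^2).\tag{7}$$

*Step 2: A symmetric quantity.* For a finite sequence $w$, let $\pi(w)$ be the prior mean of $\prod_ip_{w_i}$. It does not depend on the order of $w$. Write $\pi(w\mid w')=\pi(w'w)/\pi(w')$.

Let $\omega=(p,S_1,S_2)$. For $\mu,\lambda\in\{p,q,r\}$, draw $U\sim\mu^m$ and $V\sim\lambda^m$, with $U,V,S_3$ independent given $\omega$. Define

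$$Q(\mu,\lambda)=\mathbb E\ln\frac{\pi(SUV)\,\pi(S)}{\pi(SU)\,\pi(SV)}=\mathbb E\ln\frac{\pi(V\mid SU)}{\pi(V\mid S)}.$$

The first expression shows that $Q$ is symmetric. By the chain rule,

$$Q(p,p)=\sum_{j=0}^{m-1}(H_{t-k+j}-H_{t+k+j})\ge k(H_t-H_{t+k}).\tag{8}$$

Now take $V\sim p^m$. If $U$ were drawn from $\hat p^m$, then $V$ would have law $\pi(\cdot\mid S)$ given $(S,U)$, and $\pi(V\mid SU)/\pi(V\mid S)$ would have mean one. Applying F2 with this reference law, and then (5),

$$Q(q,p)\le m\,\mathbb E\,\mathrm{KL}(q\|\hat p)\le4m\beta.\tag{9}$$

Put $e(\mu,\lambda)=Q(p,\lambda)-Q(\mu,\lambda)$. The symmetry of $Q$ yields

$$Q(p,p)=Q(q,p)+e(r,p)+e(q,r)-e(r,q).\tag{10}$$

*Step 3: A bound on $e(\mu,\lambda)$.* Let

$$\Phi=\mathrm{KL}\big(\lambda^m\,\|\,\pi(\cdot\mid SU)\big)\ge0,$$

and write $\mathbb E_\mu$ for expectation when $U\sim\mu^m$. Then $e(\mu,\lambda)=\mathbb E_\mu\Phi-\mathbb E_p\Phi$. By Jensen's inequality,

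$$\Phi-mb_\lambda=\sum_w\lambda^m(w)\ln\frac{p^m(w)\,a_\lambda^m(w)}{\lambda^m(w)\,\pi(w\mid SU)}\le\ln G,\qquad G=\sum_w\frac{p^m(w)\,a_\lambda^m(w)}{\pi(w\mid SU)}.$$

When $U\sim p^m$, the conditional mean of $p^m(w)$ given $SU$ is $\pi(w\mid SU)$. Hence $\mathbb E_pG=1$.

Given $\omega$, both $\Phi$ and $G$ depend only on the unordered pool of $S_3$ and $U$. By Lemma B.1, the law of this pool under $\mu$ has relative entropy at most

$$D_\mu=m^2\chi^2(\mu\|p)/n$$

with respect to its law under $p$.

Write $\Phi=\min\{\Phi,mb_\lambda\}+(\Phi-mb_\lambda)_+$. By F1, applied given $\omega$, the two expectations of the first term differ by at most $m\,\mathbb E[b_\lambda\sqrt{D_\mu}]$. The second term lies between $0$ and $\ln(1+G)$. By F2, both of its expectations lie in $[0,\mathbb ED_\mu+\ln2]$. Therefore

$$|e(\mu,\lambda)|\le m\,\mathbb E\big[b_\lambda\sqrt{D_\mu}\big]+\mathbb ED_\mu+\ln2.\tag{11}$$

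*Step 4: Conclusion.* By (4), $D_r\le32\eta^2t/(M\beta)\le32$. With (7) and (11), this gives

$$|e(r,p)|+|e(r,q)|\le C(k\eta/\sqrt\beta+1).$$

By (6), $\mathbb E[D_q\mid p]\le C\eta^2/\Lambda$. Given $p$, the variable $D_q$ depends only on $S_1$ and $b_r$ only on $S_2$, so the two are independent. Since $\Lambda\ge1$,

$$\mathbb E\big[b_r\sqrt{D_q}\big]\le C\eta\,\mathbb E\frac{\ln(2\Lambda/\beta^2)}{\sqrt\Lambda}\le\frac{C\eta}{\sqrt\beta}.$$

Thus $|e(q,r)|\le C(k\eta/\sqrt\beta+1)$ as well. Substituting in (8)–(10),

$$H_t-H_{t+k}\le C(\beta+\eta/\sqrt\beta+1/k).$$

The choice $\beta=\eta^{2/3}$ gives the claim. ■

**Lemma B.3** *Let $M=|\mathcal Z|$, and let $g_1,\dots,g_J:\mathcal Z\to[0,1]$ depend on $Z_1,\dots,Z_t$. Write $\|\mu\|=\max_j|\sum_z\mu_zg_j(z)|$. Then*

$$\mathbb E\|\bar p_t-p\|\le C(M\ell^2/t^2)^{1/12}.$$

**Proof of Lemma B.3:** Call the left side $d$, and note that $d\le1$. Let $\nu$ be the empirical distribution of the first $t$ observations. Given these observations, the seminorm is fixed and $\bar p_t-\nu$ is the conditional mean of $p-\nu$. By Jensen's inequality,

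$$d\le2\,\mathbb E\|\nu-p\|\le\sum_z\mathbb E|\nu_z-p_z|\le\sqrt{M/t}.\tag{12}$$

Next let $\nu'$ be the empirical distribution of $Z_{t+1},\dots,Z_{t+k}$. Given $p$, these draws are independent of the $g_j$, so F3 gives $\mathbb E\|\nu'-p\|\le\sqrt{\ell/(2k)}$. The same use of Jensen's inequality gives $\mathbb E\|\bar p_{t+k}-p\|\le\sqrt{2\ell/k}$. By F1,

$$d\le\sqrt{2\ell/k}+\sqrt{(H_t-H_{t+k})/2}.$$

Put $s=\ell\sqrt{\max\{M,t\}}/t$ and $k=\lceil\ell s^{-2/5}\rceil$. If $s$ is below a small universal constant, Lemma B.2 applies with $\eta=ks/\ell\le3s^{3/5}$, and gives $d\le Cs^{1/5}$. For larger $s$ this bound follows from $d\le1$.

If $M\ge t$, we have $d\le\min\{1,C(M\ell^2/t^2)^{1/10}\}$, which suffices. If $M<t$, we have both $d\le C(\ell^2/t)^{1/10}$ and (12). Their geometric mean with weights $5/6$ and $1/6$ is the claimed bound. ■

The lower bounds use the following *masked code*. Fix integers $n,h\ge1$ and $\alpha\in(0,1]$ with $\alpha t\le n/2$. Fix distinct points

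$$z(i,a,j,e)\in X\times Y,\qquad i\le n,\quad j\le h,\quad a,e\in\{-1,1\},$$

and a further point $z_0$ if $\alpha<1$. We call $i$ the *block* and $(i,j)$ the *position*.

A *codeword* is a pair $\theta=(\sigma,\xi)\in\{-1,1\}^n\times\{-1,1\}^{n\times h}$. A *mask* is a vector $\zeta\in\{-1,1\}^n$. The distribution $P_{\theta,\zeta}$ returns $z_0$ with probability $1-\alpha$. Otherwise it draws a uniform position $(i,j)$ and returns

$$z(i,\sigma_i,j,\xi_{ij}\zeta_i).$$

Draw codewords $\theta^0,\dots,\theta^N$, an index $I\in\{0,\dots,N\}$, and a mask $\zeta$, all independently and uniformly. Then draw $s^t$ from $P_{\theta^I,\zeta}$. An index *survives* if its codeword is compatible with the sample under some mask. Let $U$ be the set of unvisited blocks. Let $\mathcal H$ record $I$, the set of survivors, and the position of each draw (or that the draw was $z_0$).

**Lemma B.4** *Let $J'\ge1$ be an integer, and put $\ell'=\ln(2J')$ and $V=\alpha(1-\alpha)t+\alpha^2t^2/(nh)$. For a suitable $N$, there is an event $\mathcal E$, determined by the codewords and the sample, such that:*

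1. *$\Pr(\mathcal E)\ge c\min\{1,\ell'/\sqrt V\}$. On $\mathcal E$ there are between $2$ and $J'+1$ survivors.*
2. *Given the codewords and the sample, $I$ is uniform on the survivors.*
3. *The survivors' vectors $\sigma^k$ agree outside $U$. Given $\mathcal H$, these common coordinates and all the survivors' coordinates in $U$ are independent signs.*
4. *Given $\mathcal E$, every block belongs to $U$ with the same probability, which is at least $1/4$.*

**Proof of Lemma B.4:** A surviving codeword and the sample together determine the mask on each visited block. So the likelihood of the sample, averaged over masks, is the same for all survivors. This proves part 2.

Suppose $D_i\ge1$ distinct positions are visited in block $i$. A false codeword is compatible with this block exactly when $\sigma_i=\sigma_i^I$ and $\xi_{ij}\xi^I_{ij}$ is constant over the visited $j$. This has probability $2^{-1}\cdot2^{-(D_i-1)}=2^{-D_i}$. Let $D$ be the total number of distinct positions visited. Given the positions, $I$, $\theta^I$, and $\zeta$, the false codewords therefore survive independently with probability $2^{-D}$. This probability does not depend on $\theta^I$, and survival does not involve the blocks in $U$. Part 3 follows.

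Write $D=t_1-D'$, where $t_1$ counts the draws other than $z_0$. Deleting a draw changes $D'$ by one if that draw shares its position with another, and otherwise leaves $D'$ unchanged. By F4, $\operatorname{Var}D'\le\alpha^2t^2/(nh)$, and so $\operatorname{Var}D\le2V$.

Also $\mathbb ED\le n/2$. By Markov's and Chebyshev's inequalities, with probability at least $1/6$ we have both $D\le3n/4$ and $|D-\mathbb ED|\le\sqrt{12V}$. Let $w=\lfloor\log_2(2J')\rfloor\ge\ell'/2$. These values of $D$ are covered by at most $1+7\sqrt V/w$ runs of $w$ consecutive nonnegative integers. Hence, for some $d\ge0$, the event

$$\mathcal E_0=\{d\le D\le d+w-1,\ D\le3n/4\}$$

has probability at least $c\min\{1,\ell'/\sqrt V\}$.

Take $N=2^{d+w-1}$, and let $B$ count the false survivors. Given positions in $\mathcal E_0$, $B$ is binomial with an integer mean in $[1,J']$. By F5, $1\le B\le J'$ has conditional probability at least $1/2-1/e$. Put $\mathcal E=\mathcal E_0\cap\{1\le B\le J'\}$. This proves part 1.

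Finally, $|U|\ge n-D\ge n/4$ on $\mathcal E$, and both the experiment and $\mathcal E$ are invariant under permutations of the blocks. This proves part 4. ■

For each realization of the codewords we will define a shortlist procedure. A lower bound on the average loss, valid for all evaluators or choosers who know the codewords, is then a lower bound on $\Gamma_t$ or $R_t$. Procedures may be defined arbitrarily outside $\mathcal E$, since losses are nonnegative.

**Proof of Theorem 1:** *The upper bound.* Let $\rho=|Y|K^*/t$. We may assume $\rho\le1$. Fix a procedure. The error of an evaluator with values in $[0,1]$ is convex and continuous in the evaluator, and continuous in $P$. By F7, it suffices to find a good evaluator for each finitely supported prior on strictly positive $P$.

Call a category *large* if $|X_k|\ell^2\ge t$. There are at most $K^*$ large categories. Estimate their contribution to $E_Pf_j$ by its sample counterpart. The payoff of a rule is constant on each set $X_k\times\{y\}$, so the expected maximal error of this part is at most

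$$\sum_{k\text{ large}}\ \sum_y\sqrt{P(X_k\times\{y\})/t}\le\sqrt\rho.$$

Let $\mathcal Z$ be the set of pairs $(x,y)$ with $x$ in one of the other categories. If $\mathcal Z$ is empty, we are done. Otherwise $M=|\mathcal Z|$ satisfies $M\ell^2/t^2\le\rho$. Put $p=P(\cdot\mid\mathcal Z)$, and let $t_0$ count the observations in $\mathcal Z$.

Condition on which observations fall in $\mathcal Z$ and on the values of all the others. This gives a new finitely supported prior for $p$. Given $p$, the $t_0$ remaining observations are i.i.d. from $p$, and the shortlist is a function of them. So Lemma B.3 applies, with $g_j(x,y)=u(y,f_j(x))$.

Estimate the contribution of $\mathcal Z$ by $(t_0/t)\sum_z\bar p_{t_0}(z)g_j(z)$. The expected maximal error is at most

$$\mathbb E\left|\frac{t_0}t-P(\mathcal Z)\right|+C\,\mathbb E\left[\frac{t_0}t\left(\frac{M\ell^2}{t_0^2}\right)^{1/12};\ t_0\ge1\right]\le\frac1{2\sqrt t}+C\rho^{1/12}.$$

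Since $K^*\ge(\ln2)^2/t$, we have $t^{-1/2}\le C\rho^{1/4}$. Adding the two parts and using (1) proves (2).

*The lower bound.* It suffices to bound $R_t$ for $J\ge2$. Indeed, (1) then gives (3) for $J\ge2$. For $J=1$, evaluating two proposals separately shows that

$$R_t(\mathcal F,2)\le2\Gamma_t(\mathcal F,2)\le4\Gamma_t(\mathcal F,1),$$

and $K^*$ is nondecreasing in $J$.

Let $m=\min\{t,\lfloor K^*/39\rfloor\}$. By taking $C$ large in the statement, we may assume that $m$ exceeds any given universal constant. Each category has weight at most one. We can therefore merge categories greedily into $2m+1$ disjoint groups, each of weight in $[12,13)$. Each group contains at least $12\max\{1,t/\ell^2\}$ observables. Label $2m$ of the groups by $(v,a)$, with $v\le m$ and $a=\pm1$.

Put $J'=\min\{J-1,\lfloor e^{\sqrt m}\rfloor\}$. Then

$$\min\{\ell/2,\sqrt m\}\le\ell'\le2\sqrt m.$$

Use a masked code with $n=mg$ blocks and the following parameters.

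- If $\ell^2\ge m$, take $g=h=1$ and $\alpha=m/(2t)$. Then $V\le m$, so $\Pr(\mathcal E)\ge c$.
- If $\ell^2<m$, take $g=\lceil2t/m\rceil$, $h=\lceil m/\ell^2\rceil$, and $\alpha=1$. Then $2t\le n\le3t$ and $V\le t\ell^2/(2m)$, so $\Pr(\mathcal E)\ge c\sqrt{m/t}$.

In both cases $\alpha t\le n/2$, $2gh\le12\max\{1,t/\ell^2\}$, and

$$\alpha\sqrt{m/n}\ \Pr(\mathcal E)\ge c\,m/t.\tag{13}$$

Choose $y,a_+,a_-$ with $u(y,a_+)-u(y,a_-)=\delta$. Assign $g$ blocks to each $v\le m$, and let $v(i)$ be the label of block $i$. Give $z(i,a,j,e)$ the outcome $y$ and an observable in group $(v(i),a)$. Each group must supply $2gh$ distinct observables, which it can. Place $z_0$ in the spare group.

For $\varepsilon\in\{-1,1\}^m$, let $f^\varepsilon\in\mathcal F_\kappa$ play $a_+$ on the groups $(v,\varepsilon_v)$ and $a_-$ elsewhere. Under a codeword $(\sigma,\xi)$, with any mask, its performance is

$$\text{constant}+\frac{\alpha\delta}{2n}\sum_{i\le n}\sigma_i\varepsilon_{v(i)},$$

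where the constant depends on neither $\sigma$ nor $\varepsilon$.

For each survivor $k$, let $\varepsilon^k$ maximize $\sum_{i\in U}\sigma_i^k\varepsilon_{v(i)}$, with ties broken in a fixed way. On $\mathcal E$ there are at most $J$ survivors. The procedure lists all their rules $f^{\varepsilon^k}$, repeating one if necessary. For survivors $k,k'$, put

$$W_{kk'}=\sum_{i\le n}\sigma_i^{k'}\varepsilon^k_{v(i)},\qquad\psi(U)=\mathbb E_\sigma\sum_{v\le m}\Big|\sum_{i\in U:\,v(i)=v}\sigma_i\Big|,$$

where $\mathbb E_\sigma$ averages over independent signs.

Condition on $\mathcal H$ and use part 3 of Lemma B.4. For $k\ne k'$, the variable $W_{kk'}$ is distributed as a sum of $n$ independent signs. In $W_{kk}$, the sum over $U$ has mean $\psi(U)$ and changes by at most two when one sign changes. Given the signs in $U$, the rest is a sum of $n-|U|$ independent signs. So every $W_{kk'}-\psi(U)\mathbf 1\{k=k'\}$ has variance proxy $n$. Let $W^*$ be the largest absolute value of these variables. By F3,

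$$\mathbb E[W^*\mid\mathcal E]\le\sqrt{2n\ln\big(2(J'+1)^2\big)}\le\sqrt{6n\ell'}\le\sqrt{12n}\;m^{1/4}.$$

By part 4 of Lemma B.4, Jensen's inequality over $U$, and F6,

$$\mathbb E[\psi(U)\mid\mathcal E]\ge\tfrac14m\sqrt{g/2}=\tfrac14\sqrt{nm/2}.$$

A chooser picks the rule of some survivor $\hat k$. On $\mathcal E$, part 2 shows that $\hat k\ne I$ with probability at least $1/2$, given the codewords and the sample. Her loss is at least

$$\frac{\alpha\delta}{2n}(W_{II}-W_{\hat kI})\ge\frac{\alpha\delta}{2n}\big(\psi(U)\mathbf 1\{\hat k\ne I\}-2W^*\big).$$

Her expected loss given $\mathcal E$ is thus at least

$$\frac{\alpha\delta}{2n}\left(\tfrac18\sqrt{nm/2}-2\sqrt{12n}\;m^{1/4}\right)\ge c\,\alpha\delta\sqrt{m/n},$$

once $m$ exceeds a universal constant. By (13), $R_t(\mathcal F_\kappa,J)\ge c\delta m/t$. Since $m\ge\min\{t,K^*/78\}$, the proof is complete. ■

**Proof of Theorem 2:** The upper bound is (1). For the lower bound, fix $P$ and put $n=2t$. Write $u_f(x,y)=u(y,f(x))$. Draw points $Z_{i,a}$, for $i\le n$ and $a=\pm1$, independently from $P$. Define

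$$d_f(i)=\tfrac12\big[u_f(Z_{i,1})-u_f(Z_{i,-1})\big],\qquad\psi(U)=\mathbb E_\sigma\max_{f\in\mathcal F}\Big|\sum_{i\in U}\sigma_id_f(i)\Big|.$$

Exchanging $Z_{i,1}$ and $Z_{i,-1}$ preserves their joint law, so the signs can be dropped from the mean of $\psi(\{1,\dots,n\})$. Applying Jensen's inequality to all points except $Z_{1,1},\dots,Z_{t,1}$ shows that this mean is at least

$$\frac t2\,\mathbb E\max_{f\in\mathcal F}\big|E_{\nu(s^t)}f-E_Pf\big|.\tag{14}$$

Fix points for which $\psi(\{1,\dots,n\})$ is at least (14).

Use a masked code with $\alpha=1$, $h=\lceil t/\ell^2\rceil$, and $J'=J$. Give $z(i,a,j,e)$ the outcome of $Z_{i,a}$ and an observable equivalent to that of $Z_{i,a}$. There are $4nh=8th$ points in all, so the hypothesis lets us make them distinct. Since $V=t/(2h)\le\ell^2$, we have $\Pr(\mathcal E)\ge c$. Under a codeword $(\sigma,\xi)$, the performance of $f$ is $n^{-1}\sum_i\sigma_id_f(i)$ plus a term that depends only on $f$.

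For each survivor $k$, let $f^k$ maximize $|\sum_{i\in U}\sigma_i^kd_f(i)|$, with ties broken in a fixed way. List the rules of the first $J$ survivors, repeating one if necessary. For any evaluator, let $\operatorname{err}(k)$ be its maximal error when codeword $k$ is the true one.

On $\mathcal E$, choose $I'$ uniformly among the survivors other than $I$. By part 2 of Lemma B.4, $\operatorname{err}(I)$ and $\operatorname{err}(I')$ have the same mean given $\mathcal E$. Let $k=\min\{I,I'\}$ and $k'=\max\{I,I'\}$. There are at most $J+1$ survivors, so $f^k$ is listed. Hence

$$\operatorname{err}(I)+\operatorname{err}(I')\ge\frac1n\Big|\sum_{i\in U}(\sigma_i^k-\sigma_i^{k'})\,d_{f^k}(i)\Big|.$$

By part 3 and Jensen's inequality over $\sigma^{k'}$, the right side has mean at least $\psi(U)/n$ given $\mathcal H$ and $I'$. By part 4 and Jensen's inequality over $U$,

$$\mathbb E[\psi(U)\mid\mathcal E]\ge\tfrac14\psi(\{1,\dots,n\}).$$

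It follows that

$$\Gamma_t(\mathcal F,J)\ge\frac{\Pr(\mathcal E)}{8n}\,\psi(\{1,\dots,n\})\ge c\,\mathbb E\max_{f\in\mathcal F}\big|E_{\nu(s^t)}f-E_Pf\big|.$$

Taking the supremum over $P$ completes the proof. ■

## References

- AL-NAJJAR, N. I., AND M. PAI (2009): "Coarse Decision Making," working paper, Northwestern University.
- AL-NAJJAR, N. I., AND M. PAI (2014): "Coarse Decision Making and Overfitting," *Journal of Economic Theory*, 150, 467–486.
- AXELROD, B., S. GARG, V. SHARAN, AND G. VALIANT (2020): "Sample Amplification: Increasing Dataset Size even when Learning is Impossible," *International Conference on Machine Learning*; arXiv:1904.12053.
- BOUCHERON, S., G. LUGOSI, AND P. MASSART (2013): *Concentration Inequalities*. Oxford University Press.
- DEVROYE, L., L. GYÖRFI, AND G. LUGOSI (1996): *A Probabilistic Theory of Pattern Recognition*. Springer.
- ELDER, S. (2016): "Challenges in Bayesian Adaptive Data Analysis," arXiv:1604.02492.
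- FAN, K. (1953): "Minimax Theorems," *Proceedings of the National Academy of Sciences*, 39, 42–47.
- FELDMAN, V., S. KALE, V. RAMAN, K. TALWAR, AND A. TEWARI (2026): "A Unified Framework for Probability Estimation of Data-Dependent Events," arXiv:2610.41244.
- GASTPAR, M., I. NACHUM, J. SHAFER, AND T. WEINBERGER (2023): "Fantastic Generalization Measures are Nowhere to be Found," arXiv:2309.13658.
- GASTPAR, M., I. NACHUM, J. SHAFER, AND T. WEINBERGER (2024): "Which Algorithms Have Tight Generalization Bounds?," arXiv:2410.01969.
- KAAS, R., AND J. M. BUHRMAN (1980): "Mean, Median and Mode in Binomial Distributions," *Statistica Neerlandica*, 34, 13–18.
- KONTOROVICH, A., AND I. PINELIS (2019): "Exact Lower Bounds for the Agnostic Probably-Approximately-Correct (PAC) Machine Learning Model," *Annals of Statistics*, 47; arXiv:1606.08920.
- MONTANARI, A. (2008): "Estimating Random Variables from Random Sparse Observations," *European Transactions on Telecommunications*, 19, 385–403.
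- RAGHAVENDRA, P., AND N. TAN (2012): "Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies," *ACM-SIAM Symposium on Discrete Algorithms*.
- SHAMIR, A. (1979): "How to Share a Secret," *Communications of the ACM*, 22, 612–613.
- SZAREK, S. J. (1976): "On the Best Constants in the Khinchin Inequality," *Studia Mathematica*, 58, 197–208.
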